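# The Exact Complexity of the Augmented Lagrangian Method with Projected Gradient Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the work of an inexact augmented Lagrangian method should be divided among its subproblems. We consider smooth convex objectives, affine equality constraints and a compact convex set, with subproblems solved by warm-started projected gradient steps. For an arbitrary fixed penalty parameter, we show that inner iteration counts which first rise and then fall give a last-iterate KKT error of $\mathcal O(N^{-3/4})$ after $N$ gradient steps. No momentum, averaging, regularization, long steps or termination tests are used. We then prove that no predetermined choice of penalty parameters, inner iteration counts and step sizes in the stable range does better. The complexity of the method under such schedules is therefore $\Theta(\varepsilon^{-4/3})$, and varying the penalty parameter cannot improve it. In contrast, fixed-penalty schedules whose inner effort never decreases need $\Omega(\varepsilon^{-2})$ steps. For stochastic objectives with smooth convex samples, we obtain an $\mathcal O(\varepsilon^{-10/3})$ bound on the number of stochastic gradient evaluations for every fixed penalty parameter.

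## 1. Introduction

This paper concerns the problem
$$
\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad c(x):=Ax-b=0, \tag{1.1}
$$
where $f$ is smooth and convex, $\mathcal X\subset\mathbb R^n$ is compact and convex, and $A\in\mathbb R^{m\times n}$. When projecting onto $\mathcal X$ is cheap, a natural approach is to apply projected gradient steps to the augmented Lagrangian, update the multiplier, and resume from the current point. The user must then choose the penalty parameter and the effort spent on each subproblem.

Bollapragada, Karamanli, Keith, Lazarov, Petrides and Wang [1] studied this method with sampled gradients. Their inner iteration bounds add up to $\mathcal O(\varepsilon^{-4-\delta})$ steps for a KKT error $\varepsilon$ when the penalty parameter is arbitrary, with any $\delta>0$. They add up to $\mathcal O(\varepsilon^{-2})$ when the penalty is of order $\varepsilon^{-2}$. (The accuracy parameter of [1] is our $\varepsilon^2$.) Those authors identify the choice of inexactness conditions as the main difficulty, and they note that their convex analysis gains nothing from warm starting. This raises two questions: is a large penalty parameter really needed, and how fast is the method when its inner effort is allocated optimally?

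### 1.1. Contributions

We answer both questions for predetermined schedules.

1. For every fixed penalty parameter, an explicit schedule reaches KKT error $\varepsilon$ in $\mathcal O(\varepsilon^{-4/3})$ projected gradient steps (Theorem 4.3). It works hardest on the middle subproblems and takes a single step on the first and the last.
2. Every schedule with stable step sizes needs $\Omega(\varepsilon^{-4/3})$ steps, whatever its penalty parameters, and even when the initial multiplier is optimal (Theorem 4.5 and Corollary 4.6).
3. With a fixed penalty, the usual practice of never reducing the inner effort needs $\Omega(\varepsilon^{-2})$ steps (Proposition 4.7).
4. For stochastic objectives, under stronger assumptions on the samples than in [1], $\mathcal O(\varepsilon^{-10/3})$ stochastic gradients suffice for every fixed penalty (Corollary 4.9). The bounds in [1] are $\mathcal O(\varepsilon^{-6-\delta})$ for a fixed penalty and $\mathcal O(\varepsilon^{-4})$ for a large one.

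**Table 1.** Total inner iterations needed for KKT error $\varepsilon$.

| result | inner solver | penalty parameter | iterations |
|---|---|---|---|
| [1] | projected gradient | any fixed value | $\mathcal O(\varepsilon^{-4-\delta})$ |
| [1] | projected gradient | order $\varepsilon^{-2}$ | $\mathcal O(\varepsilon^{-2})$ |
| [5], [6, Alg. 1] | accelerated | large or growing | $\mathcal O(\varepsilon^{-7/4})$ |
| [6, Alg. 2], [9] | accelerated | large or growing | $\tilde{\mathcal O}(\varepsilon^{-1})$ |
| Theorem 4.3 | projected gradient | any fixed value | $\mathcal O(\varepsilon^{-4/3})$ |
| Corollary 4.6 | projected gradient | any sequence | $\Omega(\varepsilon^{-4/3})$ |

### 1.2. Literature Review

The method originates with Hestenes [2] and Powell [3], and Rockafellar [4] proved convergence under summable subproblem errors. Complexity analyses include [5, 6, 7, 8]. With accelerated inner solvers, the order $\varepsilon^{-1}$ is attainable up to at most logarithmic factors [6, 9, 10], and this order is optimal among all first-order methods [12, 13]. We do not improve on it. Our results show exactly how much of it survives without momentum.

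Tran-Dinh et al. [11] prescribe inner iteration counts and carry the progress of one inner loop into the next, using an accelerated solver and geometrically growing penalties. For splitting methods with constant parameters, $N^{-1/2}$ is the familiar residual rate [14].

Acceleration by step sizes alone is known for gradient descent [15] and, on unconstrained biaffine problems, for the extragradient method [16]. Our schedule instead changes how often the multiplier is updated, and keeps all step sizes between one half of the standard value and that value.

The proofs adapt several existing ideas. Lemma 4.1 compares suffix averages, as Shamir and Zhang [17] do for stochastic gradient descent. The potential in Lemma 4.2 is modeled on the adiabatic invariant of an oscillator [19]. Lower bounds from diagonal problems with a chosen spectral measure go back to Nemirovsky [13]. Our choice of measure follows the spectral theory of strings [20] and Carmona's formula [21].

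### 1.3. Notation

All norms are Euclidean or induced by the Euclidean norm, and $\mathcal N_{\mathcal X}(x)$ is the normal cone of $\mathcal X$ at $x$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_0,c_0,c_1$ are fixed positive absolute constants. The imaginary unit is $\mathrm i$.

### 1.4. Organization

Section 2 gives the assumptions and the properties of the inner solver. Section 3 describes the method and the schedule. Section 4 proves the upper bound, the lower bounds and the sample complexity. Section 5 discusses what remains open.

## 2. Preliminaries and Assumptions

### 2.1. Lagrangian Functions and Errors

The Lagrangian, the augmented Lagrangian and the dual function are
$$
\ell(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle,\qquad
\mathcal L(x,\lambda;\alpha)=\ell(x,\lambda)+\tfrac\alpha2\|c(x)\|^2,\qquad
g(\lambda)=\min_{x\in\mathcal X}\ell(x,\lambda).
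$$
For $x\in\mathcal X$, the feasibility, stationarity and KKT errors are
$$
\gamma(x)=\|c(x)\|,\qquad
\rho(x,\lambda)=\operatorname{dist}\big(0,\nabla_x\ell(x,\lambda)+\mathcal N_{\mathcal X}(x)\big),\qquad
\mathcal E=(\gamma^2+\rho^2)^{1/2}.
$$
The quantity $\rho$ bounds the norm of the reduced gradient used in [1], for every step size.

### 2.2. Assumptions

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.2.** The set $\mathcal X$ is convex and compact with diameter at most $D$, and (1.1) is feasible.

We write $x^*$ for a solution and $f^*$ for the optimal value. A Lagrange multiplier is a vector $\lambda^*$ with $g(\lambda^*)=f^*$. When one exists, $\Lambda$ denotes its distance from the initial multiplier. Convexity gives, for $x,z\in\mathcal X$,
$$
\ell(x,\lambda)\le\ell(z,\lambda)+\rho(x,\lambda)\|z-x\|,\qquad
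g(\lambda)\le\ell(x,\lambda)\le g(\lambda)+D\rho(x,\lambda). \tag{2.1}
$$

### 2.3. The Projected Gradient Method

The following estimates are essentially standard; compare [18]. A proof is given in Appendix A.

**Lemma 2.3.** *Let $\phi$ be convex with a $(1/\eta)$-Lipschitz gradient. Let $u_0\in\mathcal X$ and $u_t=\operatorname{proj}_{\mathcal X}(u_{t-1}-\eta\nabla\phi(u_{t-1}))$ for $t=1,\dots,T$. Put $\tau=\eta T$ and $\varrho=\operatorname{dist}(0,\nabla\phi(u_T)+\mathcal N_{\mathcal X}(u_T))$. Then:*

*(a) $\phi(u_T)\le\phi(z)+\frac1{2\tau}\big(\|u_0-z\|^2-\|u_T-z\|^2\big)$ for all $z\in\mathcal X$;*

*(b) $\phi(u_0)-\phi(u_T)\ge\frac1{2\tau}\|u_0-u_T\|^2+\frac\tau2\varrho^2$;*

*(c) $\varrho\le\sqrt2\,D/\tau$.*

## 3. Algorithmic Framework

A *schedule* consists of a number $K$ of outer iterations, penalty parameters $\alpha_k>0$, inner iteration counts $T_k\ge1$ and step sizes $\eta_{k,t}>0$, all fixed in advance. Its cost is $N=\sum_kT_k$. We call $\tau_k=\sum_t\eta_{k,t}$ the *inner time* of iteration $k$.

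> **Algorithm 3.1 (Scheduled augmented Lagrangian method).**
> **Input:** $x_0\in\mathcal X$, $\lambda_0\in\mathbb R^m$ and a schedule. For $k=1,\dots,K$:
>
> 1. Set $x_{k,0}=x_{k-1}$.
> 2. For $t=1,\dots,T_k$, set $x_{k,t}=\operatorname{proj}_{\mathcal X}\big(x_{k,t-1}-\eta_{k,t}\nabla_x\mathcal L(x_{k,t-1},\lambda_{k-1};\alpha_k)\big)$.
> 3. Set $x_k=x_{k,T_k}$ and $\lambda_k=\lambda_{k-1}-\alpha_kc(x_k)$.
>
> **Output:** $(x_K,\lambda_K)$.

We write $\gamma_k,\rho_k,\ell_k,\mathcal E_k$ for the values at $(x_k,\lambda_k)$. Since $\nabla_x\mathcal L(x_k,\lambda_{k-1};\alpha_k)=\nabla_x\ell(x_k,\lambda_k)$, the residual $\varrho$ of Lemma 2.3 for the $k$th subproblem equals $\rho_k$.

**Schedule 3.2 (Rise and fall).** Fix $\alpha>0$, a base step size $0<\eta\le1/(L+\alpha\|A\|^2)$ and an integer $M\ge1$. Let $K=2M$ and $\alpha_k\equiv\alpha$. For $j=1,\dots,M$, both iterations $k=M+1-j$ and $k=M+j$ use
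$$
\theta_j=\left(\frac{M(M+1)}{j(j+1)}\right)^{3/5},\qquad T_k=\lceil\theta_j\rceil,\qquad \eta_{k,t}=\frac{\eta\,\theta_j}{\lceil\theta_j\rceil}.
$$

All step sizes lie in $[\eta/2,\eta]$, the inner time is $\eta\theta_j$, and the cost is
$$
N\le4(2M^2)^{3/5}\sum_{j\ge1}j^{-6/5}\le37M^{6/5}. \tag{3.1}
$$

**Remark 3.3.** The following picture motivates the schedule but is not used in the proofs. A small singular value of $A$ produces a weakly damped oscillation between $x$ and $\lambda$. Slow changes of the inner time reshape the orbit while preserving its area. Raising the inner time stretches the orbit along $x$, where the boundary of $\mathcal X$ trims it. Lowering the inner time then shares the remaining small area between the two errors.

## 4. Theory

### 4.1. Convergence Results

In this subsection, Assumptions 2.1 and 2.2 hold and Algorithm 3.1 uses Schedule 3.2. The initial multiplier enters only through
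$$
Y=\inf_{u\in\mathbb R^m}\left\{\frac{\|\lambda_0-u\|^2}{\alpha M^2}+\frac{2(f^*-g(u))}{M}\right\}. \tag{4.1}
$$
If a Lagrange multiplier exists, then $Y\le\Lambda^2/(\alpha M^2)$.

**Normalization.** Let $\bar\tau=\eta(M(M+1))^{3/5}$, and replace $x,c,\lambda$ by $x/\sqrt{\bar\tau}$, $\sqrt\alpha\,c$, $\lambda/\sqrt\alpha$. This leaves $\ell$, $g$ and $Y$ unchanged, makes the penalty parameter equal to one, and replaces
$$
D^2,\ \gamma^2,\ \rho^2\qquad\text{by}\qquad D^2/\bar\tau,\ \alpha\gamma^2,\ \bar\tau\rho^2. \tag{4.2}
$$
We also subtract $M$ from the iteration index. The run now starts at $(x_{-M},\lambda_{-M})$ and ends at $(x_M,\lambda_M)$, and iterations $1-j$ and $j$ have inner time $\hat\tau_j=(j(j+1))^{-3/5}$. Lemmas 4.1 and 4.2 use these conventions.

We first show that the rising half produces a multiplier around which the dual function can increase only slowly, at every scale.

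**Lemma 4.1.** *Let $\Theta_j=D^2j^{1/5}+Yj$. Then $\gamma_0^2+\rho_0^2\le C\Theta_1$, and for all $1\le j\le M$ and $u\in\mathbb R^m$,*
$$
g(u)-g(\lambda_0)\le C\Theta_j+C\sqrt{\Theta_j/j}\;\|u-\lambda_0\|. \tag{4.3}
$$

*Proof.* Put $V_k=\mathcal L(x_k,\lambda_{k-1};1)$. The multiplier update gives
$$
\ell(x_k,u)=V_k+\tfrac12\big(\|\lambda_{k-1}-u\|^2-\|\lambda_k-u\|^2\big). \tag{4.4}
$$
Let $z_j$ and $\bar V_j$ be the averages of $x_k$ and $V_k$ over $k=1-j,\dots,0$. Define
$$
\Delta_j=\lambda_{-j}-\lambda_0=j\,c(z_j),\qquad P_j=\frac{\|\Delta_j\|^2}{2j},\qquad E_j=g(\lambda_0)-\bar V_j.
$$
Averaging (4.4) and using convexity, we obtain
$$
g(u)\le\ell(z_j,u)\le\bar V_j+\frac{\|\lambda_{-j}-u\|^2-\|\lambda_0-u\|^2}{2j}
=\bar V_j+P_j+\frac{\langle\Delta_j,\lambda_0-u\rangle}{j}. \tag{4.5}
$$
Take first $u=\lambda_0$. Then take $j=M$ with $u$ arbitrary, and use $g(\lambda_0)\le f^*$. This gives
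$$
E_j\le P_j,\qquad E_M\le MY/2. \tag{4.6}
$$

*Step 1: a recursion.* Let $j\ge2$. Apply Lemma 2.3(a) to iteration $1-j$ with $z=z_j$. By (4.5), $\ell(z_j,\lambda_{-j})\le\bar V_j-P_j$, and we also have $\frac12\|c(z_j)\|^2=P_j/j$. Hence
$$
V_{1-j}\le\bar V_j-\frac{j-1}{j}P_j+e_j,\qquad
e_j:=\frac{\|x_{-j}-z_j\|^2-\|x_{1-j}-z_j\|^2}{2\hat\tau_j}.
$$
Since $\bar V_j-V_{1-j}=(j-1)(E_j-E_{j-1})$, this reads
$$
E_j-E_{j-1}\ge\frac{P_j}{j}-\frac{e_j}{j-1}. \tag{4.7}
$$

*Step 2: the error terms.* This step uses the warm start. Let $Z_j=j^2\|x_{-j}-z_j\|^2\in[0,j^2D^2]$. Because $x_{1-j}-z_j=\frac{j-1}{j}(x_{1-j}-z_{j-1})$, we have for $p\in\{1,2\}$
$$
\frac{e_j}{(j-1)^p}=\beta_j(Z_j-Z_{j-1}),\qquad
\beta_j=\frac{(j(j+1))^{3/5}}{2j^2(j-1)^p}\le Cj^{-4/5-p}.
$$
The sequence $\beta_j$ decreases. Summation by parts therefore gives, for $2\le j_1\le j_2\le M$,
$$
\sum_{i=j_1}^{j_2}\beta_i(Z_i-Z_{i-1})\le D^2\Big(\beta_{j_1}j_1^2+\sum_{i=j_1+1}^{j_2}(2i-1)\beta_i\Big).
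$$
Consequently,
$$
\sum_{i=2}^{j}\frac{e_i}{i-1}\le CD^2j^{1/5},\qquad
\sum_{i=j+1}^{M}\frac{e_i}{(i-1)^2}\le CD^2j^{-4/5}. \tag{4.8}
$$

*Step 3: bounds on $E_j$ and $P_j$.* Substituting $P_j\ge E_j$ into (4.7) yields
$$
\frac{E_{j-1}}{j-1}\le\frac{E_j}{j}+\frac{e_j}{(j-1)^2}.
$$
Summing up to $M$ and using (4.6) and (4.8), we find $E_j\le C\Theta_j$.

Lemma 2.3(c) gives $\rho_0\le CD$. Since $V_0=\ell_0-P_1$, it follows from (2.1) that $E_1\ge P_1-CD^2$. Summing (4.7) from $2$ to $j$ now gives
$$
0\le\sum_{i=1}^{j}\frac{P_i}{i}\le E_j+CD^2j^{1/5}\le C\Theta_j. \tag{4.9}
$$
In particular, $\gamma_0^2=2P_1\le C\Theta_1$ and $-E_j\le C\Theta_j$. Moreover, some $i\in[j/2,j]$ has $P_i\le C\Theta_j$. For this $i$, (4.5) gives
$$
g(u)-g(\lambda_0)\le-E_i+P_i+\sqrt{2P_i/i}\;\|u-\lambda_0\|,
$$
which implies (4.3). ∎

During the falling half, a weighted KKT error is almost monotone.

**Lemma 4.2.** *Let $\sigma_k=(k+1)^{3/5}$, $w_k=\sigma_k-\sigma_{k-1}$ and $H_k=\sigma_k\gamma_k^2+\rho_k^2/\sigma_k$. For $1\le k\le M$,*
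$$
H_k\le(1+k^{-2})H_{k-1}+w_k(\ell_k-\ell_{k-1}).
$$

*Proof.* Let $d=\|x_k-x_{k-1}\|$ and $W=\mathcal L(x_{k-1},\lambda_{k-1};1)-\mathcal L(x_k,\lambda_{k-1};1)$. By (4.4), (2.1) and Lemma 2.3(b), respectively,
$$
\begin{aligned}
W&=\ell_{k-1}-\ell_k+\tfrac12(\gamma_{k-1}^2+\gamma_k^2),\\
W&\le\tfrac12(\gamma_{k-1}^2-\gamma_k^2)+\rho_{k-1}d,\\
W&\ge\frac{d^2}{2\hat\tau_k}+\frac{\hat\tau_k}{2}\rho_k^2.
\end{aligned}
$$
Insert these, in order, into the three terms of $w_kW=(\sigma_k+\sigma_{k-1})W-2\sigma_{k-1}W$. Since $\hat\tau_k=1/(\sigma_{k-1}\sigma_k)$, the result is
$$
H_k\le\sigma_{k-1}\gamma_{k-1}^2+\big[(\sigma_k+\sigma_{k-1})\rho_{k-1}d-\sigma_{k-1}^2\sigma_kd^2\big]+w_k(\ell_k-\ell_{k-1}).
$$
The maximum of the bracket over $d$ is
$$
\Big(1+\frac{w_k^2}{4\sigma_k\sigma_{k-1}}\Big)\frac{\rho_{k-1}^2}{\sigma_{k-1}}.
$$
The claim follows from $w_k\le k^{-2/5}$ and $\sigma_k\sigma_{k-1}\ge k^{6/5}$. ∎

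We now state the upper bound in the original variables and indexing.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold. For every $\alpha>0$ and every starting pair, Algorithm 3.1 with Schedule 3.2 satisfies*
$$
\alpha\gamma_K^2+\eta\rho_K^2\le C\left(\frac{D^2}{\eta M^{9/5}}+Y\right). \tag{4.10}
$$
*If a Lagrange multiplier exists, then in terms of the cost $N$,*
$$
\alpha\gamma_K^2+\eta\rho_K^2\le C\left(\frac{D^2}{\eta N^{3/2}}+\frac{\Lambda^2}{\alpha N^{5/3}}\right).
$$

*Proof.* We use the normalization above and put $\bar H=\max_{0\le k\le M}H_k$. For $1\le k\le M$,
$$
\rho_k\le C\sqrt{\bar H}\,k^{3/10},\qquad
\|\lambda_k-\lambda_0\|\le\sum_{i=1}^k\gamma_i\le C\sqrt{\bar H}\,k^{7/10}.
$$
By (2.1), $\ell_k-\ell_0\le D\rho_k+g(\lambda_k)-g(\lambda_0)$. Applying (4.3) with $j=k$ gives $\ell_k-\ell_0\le U_k$, where
$$
U_k=C\big(D^2k^{1/5}+Yk+D\sqrt{\bar H}\,k^{3/10}+\sqrt{Y\bar H}\,k^{7/10}\big).
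$$
All exponents of $k$ lie in $(0,1]$, so $U_0=0$ and $0\le U_k-U_{k-1}\le U_k/k$.

Let $\Pi_k=\prod_{i=1}^k(1+i^{-2})\in[1,C]$ and $\tilde w_k=w_k/\Pi_k$. The weights $\tilde w_k$ are positive, decreasing and at most $k^{-2/5}$. Lemma 4.2 gives
$$
\frac{H_k}{\Pi_k}\le H_0+\sum_{i=1}^k\tilde w_i(\ell_i-\ell_{i-1}).
$$
After summation by parts, each $\ell_i-\ell_0$ has a nonnegative coefficient, so it may be replaced by $U_i$. Therefore
$$
\begin{aligned}
\frac{H_k}{\Pi_k}&\le H_0+\sum_{i=1}^k\tilde w_i(U_i-U_{i-1})\le H_0+\sum_{i=1}^Mi^{-7/5}U_i\\
&\le C\big(D^2+YM^{3/5}\big)+C\sqrt{\bar H}\,\big(D+\sqrt Y\,M^{3/10}\big),
\end{aligned}
$$
where Lemma 4.1 was used to bound $H_0$. Maximizing over $k$ and solving the resulting quadratic inequality, we obtain $\bar H\le C(D^2+YM^{3/5})$.

It remains to undo (4.2). In the original variables, $H_M\ge M^{3/5}(\alpha\gamma_K^2+\eta\rho_K^2)$, and the normalized $D^2$ is at most $D^2/(\eta M^{6/5})$. This proves (4.10). The second bound follows from (3.1). ∎

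### 4.2. Lower Complexity Bounds

We now fix an arbitrary schedule and put
$$
\mathcal T=\sum_{k=1}^K\tau_k,\qquad \mathcal S=\sum_{k=1}^K\alpha_k\tau_k.
$$
A general schedule may amplify any single mode enormously before damping it. A one-dimensional example would then hit the boundary of $\mathcal X$, and linear analysis would no longer apply. We instead construct a mixture of modes whose total size stays bounded throughout the run.

Consider the scalar problem $f=0$, $c(x)=ax$, with no projections. An inner step multiplies $\alpha_kax-\lambda_{k-1}$ by $1-\alpha_k\eta_{k,t}a^2$. Define
$$
p_k(a)=\prod_{t=1}^{T_k}(1-\alpha_k\eta_{k,t}a^2),\qquad h_k(a)=\frac{1/p_k(a)-1}{\alpha_ka}.
$$
Then $\lambda_k=p_k(a)(\lambda_{k-1}-\alpha_kax_{k-1})$. Together with the multiplier update, this gives
$$
\begin{pmatrix}x_{k-1}\\ \lambda_{k-1}\end{pmatrix}
=B_k(a)\begin{pmatrix}x_k\\ \lambda_k\end{pmatrix},\qquad
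B_k(a)=\begin{pmatrix}1&-h_k(a)\\ \alpha_ka&1\end{pmatrix},\qquad
\det B_k=\frac1{p_k}. \tag{4.11}
$$
If $a$ is real and $a^2\mathcal S<1$, then $\prod_kp_k(a)\ge1-a^2\mathcal S$, and the inner iterates of iteration $k$ lie between $x_{k-1}$ and $x_k$.

Let $v_k(a)=(\xi_k(a),\mu_k(a))$ be the solution of (4.11) with $v_0=(1,0)$.

**Lemma 4.4.** *Let $r>0$ satisfy $r^2\mathcal S\le1/16$. There is a probability measure $\nu$ on $[r/2,r]$, with at most $K+2$ atoms, such that*
$$
\int\frac{\xi_k(a)^2}{\|v_K(a)\|^2}\,d\nu(a)\le C_0(1+r\mathcal T)\qquad\text{for all }k=0,\dots,K.
$$

*Proof.* Let $a$ range over the half-disk $\Omega=\{a\in\mathbb C:|a|\le r,\ \operatorname{Im}a\ge0\}$. On $\Omega$, the matrices $B_k$ are invertible and have rational entries without poles. For $v=(\xi,\mu)\in\mathbb C^2$, put $J(v)=\operatorname{Im}(\xi\bar\mu)$.

*Step 1: the sign of $J$.* Fix $k$ and omit it from the notation. Expanding $1/p$ as a product of geometric series gives
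$$
h(a)=\tau a\sum_{l\ge0}\kappa_l(\alpha\tau a^2)^l,\qquad \kappa_0=1,\quad0\le\kappa_l\le1.
$$
The bound on $\kappa_l$ holds because the sum of all monomials of degree $l+1$ in the step sizes is at most $\tau^{l+1}$. Put $s=\alpha\bar ah$. Using $\alpha\tau|a|^2\le1/16$ and $|\operatorname{Im}(a^l)|\le l|a|^{l-1}\operatorname{Im}a$, we obtain $|s|\le1/15$ and
$$
\begin{aligned}
\operatorname{Im}h&\ge\tau\operatorname{Im}a\,\Big(1-\sum_{l\ge1}\frac{2l+1}{16^{l}}\Big)\ge\tfrac34\tau\operatorname{Im}a,\\
|\operatorname{Im}s|&\le\tfrac14\sqrt{\alpha\tau}\,\operatorname{Im}a\sum_{l\ge1}\frac{2l}{16^{l}}\le\sqrt{\alpha\tau}\,\operatorname{Im}a.
\end{aligned}
$$
Direct multiplication shows that
$$
J(Bv)=(1+\operatorname{Re}s)J(v)-\big[\alpha|\xi|^2\operatorname{Im}a+|\mu|^2\operatorname{Im}h+\operatorname{Re}(\xi\bar\mu)\operatorname{Im}s\big].
$$
The bracket is at least $\big(\alpha|\xi|^2+\frac34\tau|\mu|^2-\sqrt{\alpha\tau}\,|\xi||\mu|\big)\operatorname{Im}a\ge0$. Hence
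$$
J(v)<0\quad\Longrightarrow\quad J(B_k(a)v)<0\qquad(a\in\Omega). \tag{4.12}
$$

*Step 2: a nonnegative harmonic function.* Let $\hat v_k=(\hat\xi_k,\hat\mu_k)$ solve (4.11) with terminal value $\hat v_K=(1,\mathrm i)$. We have $J(\hat v_K)=-1$ and $J(v_0)=0$. By (4.12) and its contrapositive, $J(\hat v_k)<0\le J(v_k)$ for all $k$.

Since $v_k\ne0$, the two vectors are linearly independent. Thus $d_k=\xi_k\hat\mu_k-\mu_k\hat\xi_k$ has no zero in $\Omega$. The function $G_k=-\xi_k\hat\xi_k/d_k$ is therefore rational without poles in $\Omega$, and
$$
\operatorname{Im}G_k=\frac{|\hat\xi_k|^2J(v_k)-|\xi_k|^2J(\hat v_k)}{|d_k|^2}\ge0 .
$$

For real $a$, the matrices are real and $J(v_k)=0$. With $\pi_k=\prod_{j>k}p_j(a)\ge15/16$, the determinant in (4.11) gives $J(\hat v_k)=-1/\pi_k$ and $d_k=(\mathrm i\xi_K-\mu_K)/\pi_k$. Consequently,
$$
\operatorname{Im}G_k(a)=\pi_k\frac{\xi_k(a)^2}{\|v_K(a)\|^2}\qquad(-r\le a\le r). \tag{4.13}
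$$

*Step 3: the value at an interior point.* Let $a=\mathrm iy$ with $y=r/2$. Then $h_k=\mathrm ih_k'$ with $0<h_k'\le\tau_ky$. Writing $\hat\mu_k=\mathrm i\mu_k'$, the recursion becomes
$$
\hat\xi_{k-1}=\hat\xi_k+h_k'\mu_k',\qquad \mu_{k-1}'=\mu_k'+\alpha_ky\,\hat\xi_k,\qquad \hat\xi_K=\mu_K'=1.
$$
All these numbers are positive, and $\hat\xi_{k-1}/\mu'_{k-1}\le\hat\xi_k/\mu_k'+h_k'$. Hence $\hat\xi_k/\mu_k'\le1+y\mathcal T$.

If $\xi_k=0$, then $G_k=0$. Otherwise,
$$
\operatorname{Im}(-1/G_k)=\frac{\mu_k'}{\hat\xi_k}+\frac{J(v_k)}{|\xi_k|^2}\ge\frac1{1+y\mathcal T}.
$$
In both cases, $|G_k(\mathrm ir/2)|\le1+r\mathcal T$.

*Step 4: the measure.* Let $\varpi$ be the harmonic measure of $\partial\Omega$ seen from $\mathrm ir/2$ (see [22]). It does not depend on $k$. By scale invariance, $\varpi([r/2,r])$ is a positive absolute constant. Since $\operatorname{Im}G_k$ is nonnegative, harmonic and continuous up to the boundary,
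$$
\int_{[r/2,r]}\operatorname{Im}G_k\,d\varpi\le\int_{\partial\Omega}\operatorname{Im}G_k\,d\varpi=\operatorname{Im}G_k(\mathrm ir/2)\le1+r\mathcal T.
$$
By (4.13), the normalized restriction of $\varpi$ to $[r/2,r]$ satisfies all $K+1$ required inequalities. The integrands are continuous, so Carathéodory's theorem provides a probability measure with at most $K+2$ atoms and the same integrals. ∎

**Theorem 4.5.** *Fix any schedule, any $D>0$, and any $r>0$ with $r^2\mathcal S\le1/16$. There is an instance of (1.1) of dimension at most $K+2$, with $f=0$, $\|A\|\le r$ and $\mathcal X$ a ball of diameter $D$, and a starting pair with $\lambda_0=\lambda^*$, such that*
$$
\mathcal E_K^2\ge\frac{c_0D^2r^2}{1+r\mathcal T}.
$$

*Proof.* Let $a_i$ and $\nu_i$ be the atoms and weights from Lemma 4.4. Take $A=\operatorname{diag}(a_i)$, $b=0$ and $\mathcal X=\{x:\|x\|\le D/2\}$, so that $x^*=0$ and $\lambda^*=0$. Start from $\lambda_0=0$ and
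$$
(x_0)_i=\frac{\kappa\sqrt{\nu_i}}{\|v_K(a_i)\|},\qquad \kappa^2=\frac{D^2}{16C_0(1+r\mathcal T)}.
$$
Without projections, the coordinates evolve independently, and Lemma 4.4 gives $\|x_k\|^2\le D^2/16$ for all $k$. Each coordinate of an inner iterate lies between the corresponding coordinates of $x_{k-1}$ and $x_k$, so $\|x_{k,t}\|^2\le D^2/8$.

All these points are interior to $\mathcal X$, so they are also the iterates of Algorithm 3.1. Finally,
$$
\mathcal E_K^2=\|Ax_K\|^2+\|A^T\lambda_K\|^2=\kappa^2\sum_i\nu_ia_i^2\ge\frac{\kappa^2r^2}{4}.\qquad∎
$$

Let $\mathcal P$ be the class of problems and starting pairs, in any dimension, that satisfy Assumptions 2.1 and 2.2 with $L,\|A\|,D,\Lambda\le1$. Call a schedule *stable* if $\eta_{k,t}\le2/(1+\alpha_k)$ for all $k$ and $t$. This is the full range of step sizes for which an inner step cannot increase the subproblem objective on $\mathcal P$.

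**Corollary 4.6 (Exact complexity).** *For every $N\ge37$,*
$$
c_1N^{-3/4}\le\inf\ \sup_{\mathcal P}\ \mathcal E_K\le CN^{-3/4},
$$
*where the infimum is over all stable schedules of cost at most $N$.*

*Proof.* For the upper bound, use (4.10) with $\alpha=1$, $\eta=1/2$ and $M=\lfloor(N/37)^{5/6}\rfloor$. For the lower bound, stability gives $\mathcal T\le2N$ and $\mathcal S\le2N$. Apply Theorem 4.5 with $D=1$ and $r=(32N)^{-1/2}$. ∎

The lower bound does not rely on overestimated constants. Appending one coordinate $x'$ with objective $\frac12x'^2$, constraint $x'=0$ and zero initial values makes $L=\|A\|=1$ exactly, without changing the run.

The next result shows that, with a fixed penalty, acceleration requires the inner effort to decrease at some point.

**Proposition 4.7.** *For every stable schedule of cost $N$ with $\alpha_k\equiv\alpha$ and $\tau_1\le\dots\le\tau_K$, some one-dimensional instance in $\mathcal P$ has*
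$$
\gamma_K^2\ge\frac{\min\{1,\tau_1/\alpha\}}{64N}.
$$

*Proof.* Take $f=0$, $c(x)=ax$ with $a^2=1/(4N)$, and $\mathcal X=[-\frac12,\frac12]$. Then $\prod_kp_k\ge1/2$, and $\tilde\tau_k=h_k(a)/a$ lies in $[\tau_k,\tau_k/p_k]$. Every solution of (4.11) satisfies
$$
\alpha x_{k-1}^2+\tilde\tau_k\lambda_{k-1}^2=p_k^{-1}\big(\alpha x_k^2+\tilde\tau_k\lambda_k^2\big).
$$
Put $\tau_0=\tau_1$ and $Q_k=\alpha x_k^2+\tau_k\lambda_k^2$. Since $\tau_{k-1}\le\tau_k$, it follows that $Q_{k-1}\le p_k^{-2}Q_k$.

Solve (4.11) backward from $(x_K,\lambda_K)=(\kappa,0)$, where $\kappa=\frac14\min\{1,\sqrt{\tau_1/\alpha}\}$. Then $Q_k\le4\alpha\kappa^2$ for all $k$, so $|x_k|\le\frac12$ and $|\lambda_0|\le\frac12$. This trajectory is therefore a run of Algorithm 3.1 on an instance in $\mathcal P$, and $\gamma_K^2=a^2\kappa^2$. ∎

**Remark 4.8.** Compactness of $\mathcal X$ is essential in Theorem 4.3. Take $\mathcal X=\mathbb R^2$, $f=0$, $c(x)=ax$ with $a^2=1/(4N)$, and orthonormal vectors $x_0,\lambda_0$. A multiplier update preserves $\det[x,\lambda]$, and an inner step multiplies it by $1-\alpha_k\eta_{k,t}a^2$. After $N$ stable steps, even adaptively chosen ones,
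$$
\gamma_K\rho_K\ge a^2\,|\det[x_K,\lambda_K]|\ge\frac1{8N}.
$$

### 4.3. Sample Complexity

We return to the stochastic objective $f(x)=\mathbb E_\zeta[F(x,\zeta)]$ of [1]. We draw one set $S$ of independent samples and reuse its average $F_S$ in every step.

**Corollary 4.9.** *Suppose that every $F(\cdot,\zeta)$ satisfies Assumption 2.1, that Assumption 2.2 holds, and that (1.1) has a Lagrange multiplier. Suppose also that $\mathbb E\|\nabla F(x_0,\zeta)-\nabla f(x_0)\|^2\le\omega$. Apply Algorithm 3.1 with Schedule 3.2 to $F_S$. Then the errors for the true problem satisfy*
$$
\mathbb E\big[\alpha\gamma_K^2+\eta\rho_K^2\big]\le C\left(\frac{D^2}{\eta M^{9/5}}+\frac{\Lambda^2}{\alpha M^2}+\eta\,\frac{\omega+nL^2D^2}{|S|}\right).
$$
*In particular, for fixed problem data and any fixed $\alpha$, $\mathbb E[\mathcal E_K^2]\le\varepsilon^2$ is reached with $\mathcal O(\varepsilon^{-2})$ samples and $\mathcal O(\varepsilon^{-10/3})$ stochastic gradient evaluations.*

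*Proof.* Put $\psi=F_S-f$ and $\chi=\sup_{x\in\mathcal X}\|\nabla\psi(x)\|$. The stationarity errors of the sampled and true problems differ by at most $\chi$.

Since $\ell(x,\lambda^*)\ge f(x^*)$ on $\mathcal X$, we have
$$
F_S(x)-\langle\lambda^*,c(x)\rangle\ge F_S(x^*)-D\chi\qquad(x\in\mathcal X).
$$
Taking $u=\lambda^*$ in (4.1) for the sampled problem therefore gives
$$
Y\le\frac{\Lambda^2}{\alpha M^2}+\frac{2D\chi}{M}\le\frac{\Lambda^2}{\alpha M^2}+\frac{D^2}{\eta M^2}+\eta\chi^2.
$$
By (4.10), it suffices to show that $\mathbb E\chi^2\le C(\omega+nL^2D^2)/|S|$.

We have $\mathbb E\|\nabla\psi(x_0)\|^2\le\omega/|S|$. Consider the process $\langle\nabla\psi(x)-\nabla\psi(x_0),v\rangle$ indexed by $x\in\mathcal X$ and $\|v\|\le1$. It is an average of independent centered terms, each $2L$-Lipschitz in the metric $\|x-x'\|+D\|v-v'\|$. By Hoeffding's inequality, its increments are sub-Gaussian with constant $CL/\sqrt{|S|}$.

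The index set has diameter at most $3D$ and is covered by $(CD/t)^{2n}$ balls of radius $t\le3D$. The tail form of Dudley's inequality [23, Theorem 8.1.6] thus bounds the second moment of the supremum by $CnL^2D^2/|S|$. The number of gradient evaluations is $N|S|$. ∎

**Remark 4.10.** Corollary 4.9 needs no assumption on sample size growth or on boundedness of the multiplier iterates. Unlike [1], it assumes smooth convex samples and has a constant that depends on $n$. We do not claim that the exponent $10/3$ is optimal. Without constraints, regularized methods need only $\tilde{\mathcal O}(\varepsilon^{-2})$ stochastic gradients [24].

## 5. Final Remarks

With warm-started projected gradient inner iterations and predetermined stable parameters, the best last-iterate rate of the augmented Lagrangian method is exactly of order $N^{-3/4}$. Every fixed penalty parameter attains this order, provided that the inner effort falls as well as rises.

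Our lower bound on compact sets concerns schedules fixed in advance. Whether a rule that observes the iterates can do better remains open. It would also be useful to obtain Theorem 4.3 with fresh, adaptively sized samples at each step. Finally, we have not optimized the absolute constants or tested the schedule numerically.

## Appendix A. Proof of Lemma 2.3

Put
$$
R_t=\frac{u_{t-1}-u_t}{\eta},\qquad n_t=R_t-\nabla\phi(u_{t-1})\in\mathcal N_{\mathcal X}(u_t),\qquad s_t=\nabla\phi(u_t)+n_t.
$$
Then $R_t-s_t=\nabla\phi(u_{t-1})-\nabla\phi(u_t)$. Cocoercivity gives $\langle R_t-s_t,s_t\rangle\ge0$, so $\|s_t\|\le\|R_t\|$. Since $u_t=\operatorname{proj}_{\mathcal X}(u_t+\eta n_t)$ and projections are nonexpansive, $\|R_{t+1}\|\le\|s_t\|$. Hence $\|R_t\|\ge\|s_t\|\ge\varrho$ for all $t\le T$.

By [25, Theorem 2.1.5] and $\langle n_t,R_t\rangle\le0$,
$$
\phi(u_{t-1})-\phi(u_t)\ge\eta\langle s_t,R_t\rangle+\tfrac\eta2\|R_t-s_t\|^2=\tfrac\eta2\big(\|R_t\|^2+\|s_t\|^2\big). \tag{A.1}
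$$
Summing (A.1) and applying the Cauchy–Schwarz inequality to $u_0-u_T=\eta\sum_tR_t$ proves (b).

For $z\in\mathcal X$, the descent lemma, convexity and $\langle n_t,u_t-z\rangle\ge0$ give
$$
\phi(u_t)-\phi(z)\le\langle R_t,u_t-z\rangle+\tfrac\eta2\|R_t\|^2=\frac{\|u_{t-1}-z\|^2-\|u_t-z\|^2}{2\eta}. \tag{A.2}
$$
The values $\phi(u_t)$ are nonincreasing, so averaging (A.2) proves (a).

Finally, (A.1) gives $\phi(u_t)-\phi(u_T)\ge(T-t)\eta\varrho^2$. Summing (A.2) with $z=u_T$ yields $T(T-1)\eta^2\varrho^2\le D^2$, which proves (c) for $T\ge2$. For $T=1$, we have $\varrho\le\|R_1\|\le D/\eta$. ∎
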